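\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\MH}{\mathcal{H}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{er}}
\newcommand{\eerr}{\widehat{\mathrm{er}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bl}{\mathsf{Bl}}
\newcommand{\Hit}{\mathsf{Hit}}
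\newcommand{\Freeze}{\texttt{Freeze}}
\newcommand{\Weak}{\texttt{WeakParallel}}

\title{How Many Rounds Does It Take to Learn from an\\ Oracle That Responds ``Yes'' or ``No''?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis and Golowich showed that every total or partial concept class of VC dimension $d$ can be PAC learned from an oracle that says only whether a dataset is realizable. Their learner uses about $d^3$ examples and consults the oracle in about $d^2$ successive rounds, while a single call to an ERM oracle learns a total class. We determine how many rounds are needed. For polynomially many queries and small constant error, the answer is $\Theta((d/\log d)^{1/3})$. For query budget $q$ and error $\ep$, it is $\Theta((d\log^2(1/\ep)/\log q)^{1/3})$ whenever $(d/\ep)^{O(1)}\le q\le e^{d/\log(1/\ep)}$. The upper bound holds for partial classes. The lower bound holds for total classes and any sample size. We then show that few rounds are compatible with few examples: for every fixed $\alpha>0$, one polynomial-time learner uses $\tilde O(d^{1/3})$ rounds and $\tilde O(d^{1+\alpha}/\ep)$ examples. So the weak oracle has a polynomial price in adaptivity, and a learner that pays almost the least possible price in adaptivity can still bring its sample exponent arbitrarily close to $1$. This learner extends to multiclass classification and realizable regression.
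\end{abstract}

\section{Introduction}
The classical way to learn a binary concept class $\MH$ from realizable data is to call an \emph{empirical risk minimization} (ERM) oracle once and return its answer \cite{BEHW89}. Daskalakis and Golowich \cite{DG24} found that a much less informative oracle suffices. Their \emph{weak consistency oracle} takes a labeled dataset and reports one bit: whether some concept in $\MH$ fits it. Polynomially many such bits are enough to learn any class of VC dimension $d$. This holds even for \emph{partial} concept classes \cite{AHHM21}, where returning an empirical risk minimizer can fail. They asked what a learner has to pay for so weak an oracle, and in particular whether it must pay a polynomial factor in sample complexity, as their bound of $\tilde O(d^3)$ does.

Their learner also pays in a second way. Its queries form a chain of $\tilde\Theta(d^2)$ batches, and no batch can be written down until the previous one has been answered. In this paper we ask how long this chain has to be. Can all the questions be asked at once, or does learning from single bits require a long conversation? We find that with polynomially many queries, $\Theta((d/\log d)^{1/3})$ rounds are necessary and sufficient. Up to logarithmic factors, the same number of rounds suffices with only $d^{1+\alpha}$ examples, for any fixed $\alpha>0$.

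\paragraph{Motivation.} Learning from a weak oracle is a reduction from a search problem to a decision problem. For total classes, a sequential algorithm sees little difference between the two, because it can extend a realizable dataset one label at a time. The difference appears in parallel, as Karp, Upfal and Wigderson \cite{KUW88} showed for combinatorial search. The number of rounds thus measures a cost of the weak oracle that a polynomial bound on the number of queries hides. It also governs the running time when calls are slow but many can be made together.

\subsection{Overview of results}
We work in the realizable setting. Our results for binary classification are the following.
\begin{itemize}
\item With query budget $q\ge(d/\ep)^{C}$, every partial class of VC dimension $d$ can be learned to error $\ep$ in
$O\big(\log(1/\ep)+(d\log^2(1/\ep)/\log q)^{1/3}\big)$ rounds (first part of Theorem~\ref{thm:rounds}).
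\item This is optimal up to a constant factor, jointly in $d$, $\ep$ and $q$, whenever $\log q\cdot\log(1/\ep)\le d$. The lower bound applies to randomized learners with arbitrarily many examples, and uses only total classes (second part of Theorem~\ref{thm:rounds}).
\item For every fixed $\alpha>0$, there is a polynomial-time learner for partial classes with $\tilde O(d^{1/3})$ rounds and $\tilde O(d^{1+\alpha}/\ep)$ examples (Theorem~\ref{thm:both}). For comparison, $\Omega(d/\ep)$ examples are needed even when the class is known.
\end{itemize}
The last result carries over to other label spaces:
\begin{itemize}
\item It holds for multiclass classification with the Natarajan dimension in place of $d$, and for realizable regression with the fat-shattering dimension in place of $d$ (Theorem~\ref{thm:ext}).
\end{itemize}

\paragraph{Techniques.} Our queries mix correctly labeled examples with randomly labeled ones. If such a mixture is realizable, and stops being so when $(x,b)$ is added, then $b$ is probably the wrong label for $x$. We raise the rate of random labels step by step, and we \emph{freeze} the rate at a point once one of its labels has been ruled out in this way. A step that freezes many points makes progress directly. If a step freezes few points, a change of measure shows that the queries already made certify a large increase of the rate on all other points. Balancing the two cases gives the exponent $1/3$ (Section~\ref{sec:freeze}).

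This procedure spends fresh examples on every query. To save examples we run it on a fixed training set, which it may overfit. We do not try to prevent this. We show that a short summary of the run defines constraints of bounded arity, which true labels rarely violate and random labels often violate. The violations are counted by a Lipschitz statistic, so this property generalizes, and it yields a weak learner with a large margin (Section~\ref{sec:weak}).

\paragraph{Related work: parallel search.} The realizable datasets form an independence system, and the weak consistency oracle is its independence oracle. Karp, Upfal and Wigderson \cite{KUW88} showed that, with polynomially many queries, a maximal independent set on $n$ elements can be found in $O(\sqrt n)$ rounds, and that partition matroids require $\Omega((n/\log n)^{1/3})$ rounds. Our lower bound adapts their hard instance, by adding a hidden relabeling and parts of unequal mass. Related block constructions appear in parallel sampling \cite{AGR24,KW26}. Our main contribution is the upper bounds. For total classes and constant error, one gets about $\sqrt d$ rounds by using the algorithm of \cite{KUW88} to label a shuffled ghost sample that contains the test point. That approach fails for partial classes, where a maximal realizable set may leave most points unlabeled. Khanna, Putterman and Song \cite{KPS25} were the first to beat $\sqrt n$ for matroids, and they have since lowered the exponent further. Their algorithms use matroid structure, which realizable datasets lack in general.

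\paragraph{Related work: learning with weak oracles.} The reductions from learning to refutation of \cite{Vad17,KL18}, like the learner of \cite{DG24}, boost a weak learner whose margin is polynomially small. Black-box boosting cannot be made substantially parallel with polynomially many calls \cite{KL24,LWY24}. For this reason Theorem~\ref{thm:rounds} avoids boosting, and Theorem~\ref{thm:both} boosts only from an inverse polylogarithmic margin. The total number of oracle calls in online and transductive learning is studied in \cite{AHR25,AHR26,Wu26}. We know of no earlier study of the number of rounds of weak consistency queries needed for PAC learning.

\paragraph{Open questions.} In Theorem~\ref{thm:both}, the degree of the polynomial query bound and the power of $\log d$ in the round bound both grow as $\alpha\to0$. We do not know whether $O(d/\ep)$ examples are compatible with the exact round bound of Theorem~\ref{thm:rounds}. Our proofs also use that a subset of a realizable dataset is realizable. A general refutation algorithm need not be monotone in this sense, and our results do not determine how many rounds are needed to learn from one.

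\subsection{Broader perspectives}
Alon et al.\ \cite{AHHM21} asked which algorithmic principles can replace ERM for partial classes. Theorem~\ref{thm:rounds} constrains the possible answers. Add to our hard class all restrictions of its concepts to subsets of the domain. This changes neither the realizable datasets nor the VC dimension. An oracle that must return a consistent concept may now return the one defined only on the queried points, which reveals a single bit. So with an oracle that returns a consistent concept or reports failure, total classes need one round and partial classes need $\Theta((d/\log d)^{1/3})$. With the weak oracle, the two kinds of class have the same round complexity up to constant factors.

\section{Preliminaries}
Logarithms are natural. Fix a domain $\MX$, and call the elements of $\MZ:=\MX\times\{0,1\}$ \emph{examples}. A \emph{partial concept class} is a nonempty set $\MH\subset\{0,1,*\}^\MX$. It is \emph{total} if the symbol $*$ never occurs. A finite multiset $Q$ of examples is \emph{realizable} if some $h\in\MH$ has $h(x)=y$ for all $(x,y)\in Q$. We write $Q+J$ for the union of multisets. The VC dimension of $\MH$ is the largest size of a set of points all of whose labelings are realizable. If it is at most $d$, then any $m\ge d$ points have at most $(em/d)^d$ realizable labelings, by the Sauer--Shelah lemma. We assume that all sets we define are measurable, as is automatic for countable $\MX$, and we ignore arithmetic precision.

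\subsection{PAC learning}
A distribution $P$ on $\MZ$ is \emph{realizable} if every finite i.i.d.\ sample from it is almost surely realizable. We write $\err_P(H):=\Pr_{(x,y)\sim P}(H(x)\neq y)$, and $\eerr_S(H)$ for the error on a sample $S$. Let $\bar P$ be the distribution obtained from $P$ by replacing the label with a fair coin.

As in \cite{DG24}, a learner receives a sample $S\sim P^n$, random bits, and a test point $x$, and outputs a label $H(x)$. It \emph{$(\ep,\delta)$-learns} $\MH$ with \emph{sample complexity} $n$ if, for every realizable $P$, we have $\err_P(H)\le\ep$ with probability at least $1-\delta$ over $S$ and the random bits. It is a \emph{weak learner with margin $\eta$} if $\E[\err_P(H)]\le 1/2-\eta$ for every realizable $P$.

\subsection{Oracles}
The learner knows a bound $d\ge1$ on the VC dimension. Its only other access to $\MH$ is the \emph{weak consistency oracle}, which reports whether a given dataset is realizable.

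\begin{definition}[Oracle and round complexity]
A learner has \emph{oracle complexity} $q$ if the sizes of the datasets that it queries while computing $H(x)$ sum to at most $q$. It has \emph{round complexity} $r\ge1$ if it submits these queries in at most $r$ batches, each determined by the sample, the random bits, $x$, and the answers to earlier batches.
\end{definition}
Both measures count training and prediction together.

\subsection{Sample compression schemes}
A learner is a \emph{compression scheme of size $m$} if its output is a fixed function of a sequence of training examples and a bit string, of total length at most $m$. The following lemma is a consequence of \cite[Theorem 2.1]{DMY16} and the AM--GM inequality.

\begin{lemma}[Generalization by compression]\label{lem:compression}
For any loss with values in $[0,1]$, the output $H$ of a compression scheme of size $m$ satisfies, with probability at least $1-\delta$ over $S\sim P^n$,
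\[
\err_P(H)\le2\,\eerr_S(H)+O\Big(\frac{m\log n+\log(1/\delta)}{n}\Big).
\]
\end{lemma}

\subsection{Poisson samples and blocking}
\begin{definition}[Blocking]
A dataset $Q$ \emph{blocks} an example $z$ if $Q$ is realizable and $Q+z$ is not. We let $\Bl(Q)\subset\MZ$ be the set of examples blocked by $Q$.
\end{definition}
Two non-adaptive queries decide whether $z\in\Bl(Q)$. For a finite measure $\Gamma$ on $\MZ$, a draw from $\Poi(\Gamma)$ consists of a Poisson number, with mean $\Gamma(\MZ)$, of i.i.d.\ examples from $\Gamma/\Gamma(\MZ)$. Define
\[
f(\Gamma):=\Pr_{Q\sim\Poi(\Gamma)}(Q\text{ is not realizable}).
\]
The union of independent draws from $\Poi(\Gamma)$ and $\Poi(\Gamma')$ has law $\Poi(\Gamma+\Gamma')$, so $f$ is nondecreasing. For a function $w\ge0$ and a measure $\nu$, we write $w\nu$ for the measure with density $w$ with respect to $\nu$.

\section{Learning partial concept classes in few rounds}
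Our first theorem gives matching bounds on the round complexity.

\begin{theorem}[Round complexity of PAC learning]\label{thm:rounds}
There is a constant $C\ge1$ so that the following statements hold for all $d\in\BN$, $\ep\in(0,1/100]$ and $q\ge(d/\ep)^C$. Write $r^\star:=(d\log^2(1/\ep)/\log q)^{1/3}$.
\begin{enumerate}
\item There is an algorithm which $(\ep,1/10)$-learns every partial class of VC dimension at most $d$, with sample and oracle complexity at most $q$ and round complexity $O(r^\star+\log(1/\ep))$.
\item Suppose an algorithm $(\ep,9/10)$-learns every total class on $\MX=\BN$ of VC dimension at most $d$, with oracle complexity $q$ and any finite sample complexity. Then its round complexity is $\Omega(\min\{r^\star,\ d/\log q\})$.
\end{enumerate}
If $\log q\cdot\log(1/\ep)\le d$, then both bounds are $\Theta(r^\star)$.
\end{theorem}

The failure probability can be reduced to $\delta$ without extra rounds. Run $O(\log(1/\delta))$ independent copies with target error $\ep/4$, evaluate them all in parallel on the test point and on $O(\log(1/\delta)/\ep)$ validation examples, and follow the copy with the smallest validation error. We prove the first part of Theorem~\ref{thm:rounds} in Appendix~\ref{app:main} and the second in Appendix~\ref{app:lb}. The rest of this section presents the procedure behind both of our upper bounds.

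\subsection{The freezing procedure}\label{sec:freeze}
\Freeze\ (Algorithm~\ref{alg:freeze}) draws from a realizable distribution $P$ and from a second distribution $\nu$, which the reader may take to be $\bar P$. It maintains a set $B_t$ of \emph{active} examples and a weight function $w_t$. All active examples have the same weight $\lambda_{i_t}$. An example that leaves $B_t$ is \emph{frozen}, and its weight never changes again. There are two modes. In \emph{single} mode, $\Hit(Q):=\Bl(Q)$. In \emph{paired} mode, $\Hit(Q)$ consists of $(x,0)$ and $(x,1)$ for every $x$ such that $Q$ blocks at least one of them.

\begin{algorithm}[ht]
\caption{\Freeze}\label{alg:freeze}
\begin{algorithmic}[1]
\Require Distributions $P,\nu$ on $\MZ$; reals $1\le\kappa\le\Lambda$, $N>0$, $L>1$; an integer $k$; a mode.
\State Set $\ell\gets\log(1+\sqrt{\Lambda/\kappa})$, $\zeta\gets\ell/k$ and $M\gets\lceil20000L\zeta\kappa\rceil$.
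\State Set $\lambda_i\gets\kappa(e^{i\zeta}-1)^2$, $\Delta_i\gets\lambda_{i+1}-\lambda_i$ and $a_i\gets e^{-2i\zeta}/k$. \Comment{$\lambda_0=0$ and $\lambda_k=\Lambda$}
\State Set $B_1\gets\MZ$, $w_1\gets0$ and $i_1\gets0$.
\For{$t=1,\ldots,5k$, as long as $i_t<k$,}
\State Write $i=i_t$. Let $\mu_t$ be the law of $Q$ when
\[
s\sim\Unif[N,2N],\qquad u\sim\Unif[0,\Delta_i],\qquad Q\sim\Poi\big(sP+(w_t+u\one_{B_t})\nu\big).
\]
\State Draw independent \emph{witnesses} $Q_{t,1},\ldots,Q_{t,M}\sim\mu_t$.
\State Set $A_t\gets B_t\cap\bigcup_{j}\Hit(Q_{t,j})$ and $B_{t+1}\gets B_t\setminus A_t$.
\State Let $\hat a$ be the fraction of $\lceil6\log(500k)/a_i\rceil$ fresh draws from $\nu$ that lie in $A_t$.
\If{$\hat a\le2a_i$}
\State \emph{Advance:} set $i_{t+1}\gets i+1$ and $w_{t+1}\gets w_t+\Delta_i\one_{B_{t+1}}$.
\Else
\State \emph{Stall:} set $i_{t+1}\gets i$ and $w_{t+1}\gets w_t$.
\EndIf
\EndFor
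\end{algorithmic}
\end{algorithm}

The sets and weights are stored implicitly, through the witnesses. One batch of queries tests any given examples against all witnesses drawn so far, and so reveals when each was frozen. To draw from $\mu_t$, we draw proposals from $\Poi(\Lambda\nu)$, find their weights in one batch, keep each $z$ with probability $(w_t(z)+u\one_{B_t}(z))/\Lambda$, and add a draw from $\Poi(sP)$. A second batch gives $\hat a$. Thus \Freeze\ takes at most $10k$ rounds.

\begin{theorem}[Freezing guarantee]\label{thm:freeze}
Let $P$ be realizable, and suppose that
\begin{equation}\label{eq:k}
k\ge\ell,\qquad \theta:=\frac{48\kappa\ell^2}{k^3}\le\min\Big\{\frac{\log L}{4},\ \frac{\log^2L}{8\log(5\Lambda)}\Big\}.
\end{equation}
Suppose also that every weight function $w$ which the algorithm can produce satisfies
\begin{equation}\label{eq:capacity}
f(w\nu)<1/2\quad\Longrightarrow\quad\textstyle\int w\,d\nu\le\kappa.
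\end{equation}
Then the following statements hold:
\begin{enumerate}
\item In every iteration, $\E_{Q\sim\mu_t}[P(\Bl(Q))]\le1/N$.
\item With probability at least $0.98$, the final weights $w$ and the final active set $B$ satisfy $w=\Lambda$ on $B$ and $f(w\nu)<1/2$.
\end{enumerate}
\end{theorem}

\paragraph{Analyzing \Freeze.} Take $\nu=\bar P$ in paired mode. Many more than $d$ random labels are rarely realizable, so \eqref{eq:capacity} holds with $\kappa=O(d)$. By the second statement, the final active set then has mass at most $\kappa/\Lambda$. Every other point has a blocked label. By the first statement, which holds because $s$ is random, that label is rarely the true one.

To see where the cube root comes from, suppose that $\Lambda=O(d)$ and that the current level is of order $d$. A stall freezes mass of order at least $1/k$, so there are $O(k)$ stalls. Now consider an advance. The witnesses were drawn with the level raised by up to $O(d/k)$ on all of $B_t$. A further draw from the same law rarely blocks anything in $B_{t+1}$, because such examples would already have been frozen. The advance, however, raises the level on $B_{t+1}$ only. This could uncover a constraint that was hidden while the examples from $A_t$ made the witnesses unrealizable. Here we use that $\nu(A_t)=O(1/k)$. In the extreme case a witness has about $d/k$ randomly labeled examples from $A_t$, with standard deviation $\sqrt{d/k}$. Leaving $A_t$ behind changes the mean of this count by about $d/k^2$. That is $O(\sqrt{\log L})$ standard deviations once $k^3\gtrsim d/\log L$, so the likelihood ratio of the two laws is essentially at most $L$. We pay for this by drawing $L$ times as many witnesses. The full proof is in Appendix~\ref{app:freeze}.

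\section{Learning in few rounds from few examples}
The learner of Theorem~\ref{thm:rounds} uses more than $d$ witnesses, each made of more than $d$ fresh examples. Our second theorem removes almost all of this overhead.

\begin{theorem}[Few rounds and few examples]\label{thm:both}
Fix $\alpha\in(0,1]$. There is a constant $C_\alpha$ so that, for all $d\ge3$ and $\ep,\delta\in(0,1/3)$, some algorithm $(\ep,\delta)$-learns every partial class of VC dimension at most $d$ with sample and round complexity
\[
n=O\Big(\frac{d^{1+\alpha}\log^{C_\alpha}(d/\ep)\log(1/\delta)}{\ep}\Big),\qquad
r=O\big(d^{1/3}\log^{C_\alpha}(d)\log(1/\ep)\big).
\]
Its oracle complexity and running time are $n^{O(1/\alpha)}$.
\end{theorem}

In this section and in Appendix~\ref{app:weak}, implicit constants may depend on $\alpha$. We also assume that $d$ exceeds a large constant depending on $\alpha$. This loses no generality, since $d$ is only an upper bound on the dimension. Theorem~\ref{thm:both} follows by boosting the weak learner below (Appendices~\ref{app:boost} and~\ref{app:main}).

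\subsection{A weak learner with a large margin}\label{sec:weak}
\begin{theorem}[Weak learning guarantee]\label{thm:weak}
For every partial class of VC dimension at most $d$, \Weak\ (Algorithm~\ref{alg:weak}) is a weak learner with margin $(\log d)^{-O(1)}$. It has sample complexity $O(d^{1+\alpha})$, round complexity $O((d/\log d)^{1/3})$, and oracle complexity and running time $d^{O(1/\alpha)}$.
\end{theorem}

The learner runs \Freeze\ on two samples of size $n$, with
\[
n:=2\lceil d^{1+\alpha}\rceil,\qquad N:=d^{1+\alpha/2},\qquad L:=d^{\alpha/4},\qquad\kappa:=\Lambda:=40d,
\]
and with $k$ the least integer satisfying \eqref{eq:k}. Thus $k=\Theta((d/\log d)^{1/3})$ and $kM=\Theta(d^{1+\alpha/4})$. Its other parameters are
\begin{gather*}
p:=\frac{2N}{n}\le d^{-\alpha/2},\qquad\rho:=e^{-\sqrt{\log d}},\qquad\sigma:=\frac p\rho,\qquad D:=\Big\lceil\frac{110}{\alpha}\Big\rceil,\\
\tau:=\frac1{5000kM},\qquad\tau':=\frac{2^{-D}\tau}{100},\qquad\gamma_j:=(\log d)^{-4^{D+1-j}}\quad(1\le j\le D+1).
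\end{gather*}

\paragraph{Thinning the witnesses.} Let $z_1,\ldots,z_n\sim P$ and $z_{n+1},\ldots,z_{2n}\sim\bar P$, and call the elements of $V:=[2n]$ \emph{positions}. We identify a set of positions with the examples at those positions. Run \Freeze\ in single mode with the empirical distributions of the two halves in the roles of $P$ and $\nu$. Let $\mu$ be the average of the laws $\mu_t$ over the iterations performed. Repeated examples do not affect realizability, so a draw from $\mu$ can be described as follows. First choose $\omega=(t,s,u)$. Then include each position $i$ independently with probability
\[
p_i(\omega):=\begin{cases}1-\exp(-s/n)&i\le n,\\ 1-\exp\big(-(w_t(z_i)+u\one_{B_t}(z_i))/n\big)&i>n.\end{cases}
\]
We have $p_i(\omega)\le p$ for all $i$, and $p_i(\omega)\ge p/4$ for $i\le n$.

For $U\subset V$, let $\mu_U$ be the law which chooses $\omega$ in the same way and then includes each $i\in U$ independently with probability $p_i(\omega)/\rho\le\sigma$. It includes no position outside $U$. For an example $z$ and a dataset $J$, define
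\[
\pi(z):=\Pr_{Q\sim\mu}(Q\text{ blocks }z),\qquad\phi_U(z,J):=\Pr_{Q\sim\mu_U}(Q+J\text{ blocks }z),\qquad\phi_U(z):=\phi_U(z,\emptyset).
\]
A set is \emph{$\rho$-random} if it contains each position independently with probability $\rho$. For such a set $U$ we have $\E_U[\phi_U(z)]=\pi(z)$.

The law $\mu_U$ is determined by the set $U$, the examples at its positions, the iterations in which they were frozen, and the sequence of advances and stalls. Let $\hat\phi_U$ be the empirical version of $\phi_U$ over $d^5$ independent draws from $\mu_U$. We generate these draws from the data just listed and from a random seed $R$. The seed is independent of everything else, and the same seed is used for all sets $U$.

\paragraph{Conflicts.} Fix sets $U,Y\subset V$. An example $z$ and a dataset $J$ with $|J|\le D$ form a \emph{conflict} if
\begin{equation}\label{eq:conflict}
\sigma^{|J|}\cdot\hat\phi_{U\cup I}(z,J)\ge\tau'\qquad\text{for some }I\subset Y\text{ with }|I|\le D.
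\end{equation}
Neither $z$ nor $J$ has to come from the training set. Any sequence $Z$ of examples now defines a hypergraph on its entries. The edges are the sets made of one entry $z$ and at most $D$ other entries $J$ that form a conflict with it. Let $\Phi(Z)$ be the fractional matching number of this hypergraph. That is, $\Phi(Z)$ is the largest total of nonnegative edge weights such that the edges through each entry have total weight at most $1$. It is the value of a linear program and does not depend on the order of $Z$. Deleting an entry lowers $\Phi$ by an amount in $[0,1]$, so
\begin{equation}\label{eq:lipschitz}
\text{replacing one entry of $Z$ changes $\Phi(Z)$ by at most $1$.}
\end{equation}

\begin{algorithm}[ht]
\caption{\Weak}\label{alg:weak}
\begin{algorithmic}[1]
\Require A sample of $3n$ examples from $P$, and a test point $x$.
\State Form $z_1,\ldots,z_{2n}$ and run \Freeze\ as described above. Draw a $\rho$-random set $U\subset V$.
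\State Call a position $v>n$ a \emph{head} if some $J_v\subset V\setminus U$ with $|J_v|\le D$ has $\hat\phi_{U\cup J_v}(z_v)\ge\tau/20$. Fix one such $J_v$ for each head.
\If{there are fewer than $n/50$ heads} \Return a fair coin.\label{line:coin}
\EndIf
\State Set $Y\gets\emptyset$.
\For{$j=1,\ldots,D+1$}
\State Choose a maximal family of heads $v\notin Y$ whose sets $(\{v\}\cup J_v)\setminus Y$ are pairwise disjoint.
\If{the family has at least $\gamma_jn$ members} set $\gamma\gets\gamma_j$ and \textbf{break}.\label{line:break}
\EndIf
\State Add the elements of these disjoint sets to $Y$.
\EndFor
\State Define $\Phi$ from $U$ and $Y$. Draw $j\sim\Unif([n/2])$ and a fresh sequence $Z\sim P^{n-j}\times\bar P^{j-1}$.\label{line:fresh}
\State \Return a draw from $\Ber\Big(\frac{1+\Phi(Z+(x,0))-\Phi(Z+(x,1))}{2}\Big)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analyzing \Weak.} On the training set, $\mu$ blocks many of the randomly labeled examples with probability at least $\tau$, and very few of the true ones. This says nothing yet about fresh points, since $\mu$ depends on every training example. The law $\mu_U$ depends on few examples, but it may be a poor substitute for $\mu$. For instance, an example may be blocked only when one particular partner is in the witness, and that partner is unlikely to lie in $U$.

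Lemma~\ref{lem:lower} shows that this is essentially the only thing that can go wrong: adding $D$ well-chosen positions to $U$ usually restores the blocking probability. The lemma is in the spirit of the spread lemma \cite{ALWZ21,FKNP21}, and we use planting, as the proof in \cite{MNSZ22} does. Lemma~\ref{lem:upper} gives a converse: no bounded number of added positions is likely to raise the blocking probability by much. Hence conflicts are common among all the training examples and rare among the true ones. The set $Y$ absorbs partners that are shared by many heads, so that many conflicts become disjoint.

The function $\Phi$ has a short description and satisfies \eqref{eq:lipschitz}. It therefore also separates true labels from random labels on fresh data. A hybrid argument \cite{Yao82,Vad17} turns this into a predictor, and the last line of the algorithm has the same form as the orientation rule of \cite{DG24}. The hybrid argument divides the gap by $n$, but here the gap is $n/(\log d)^{O(1)}$. The full proof is in Appendix~\ref{app:weak}.

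\section{Extensions to multiclass and real-valued classes}
Daskalakis and Golowich reduce multiclass classification and regression to the learning of partial classes, and their reductions accept our weak learner. For a class $\MH\subset[K]^\MX$ we use the zero-one loss and the weak consistency oracle. For a class $\MH\subset[0,1]^\MX$ we use the absolute loss and their \emph{range consistency oracle}, which says whether some $h\in\MH$ takes values in given intervals at given points. In both cases, $P$ is realizable if $\inf_{h\in\MH}\err_P(h)=0$. The Natarajan and fat-shattering dimensions are as defined in \cite[Section 4]{DG24}.

\begin{theorem}[Multiclass learning and regression]\label{thm:ext}
Fix $\alpha\in(0,1]$. In each of the following settings there is a learner with failure probability $\delta$, sample complexity $n=\tilde O(d^{1+\alpha}/\ep)$ and round complexity $\tilde O(d^{1/3})$:
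\begin{enumerate}
\item $\MH\subset[K]^\MX$ has Natarajan dimension at most $d$. The error is at most $\ep$, and the oracle complexity is $K\cdot\mathrm{poly}(n)$.
\item $\MH\subset[0,1]^\MX$ has fat-shattering dimension at most $d$ at scale $\gamma\le1/10$. The error is at most $6\gamma+\ep$, and the oracle complexity is $\mathrm{poly}(n)/\gamma$.
\end{enumerate}
\end{theorem}
Here $\tilde O(\cdot)$ hides a power, depending on $\alpha$, of the logarithms of $d$, $1/\ep$, $1/\delta$, and $K$ or $1/\gamma$. The corresponding learners of \cite{DG24} use a number of examples cubic in $d$ and a number of rounds quadratic in $d$. The proof is in Appendix~\ref{app:ext}.

\appendix

\section{Helpful lemmas}
The first lemma is the Poisson form of the Margulis--Russo formula.

\begin{lemma}\label{lem:russo}
For finite measures $\Gamma,\Gamma'$ on $\MZ$ and $u>0$,
\[
\frac{d}{du}f(\Gamma+u\Gamma')=\E_{Q\sim\Poi(\Gamma+u\Gamma')}\big[\Gamma'(\Bl(Q))\big].
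\]
\end{lemma}
\begin{proof}
We may assume $a:=\Gamma'(\MZ)>0$. Let $f_j$ be the probability that a draw from $\Poi(\Gamma)$ together with $j$ draws from $\Gamma'/a$ is not realizable. Then $f(\Gamma+u\Gamma')=\sum_je^{-ua}\frac{(ua)^j}{j!}f_j$, and the derivative of this series is $a\sum_je^{-ua}\frac{(ua)^j}{j!}(f_{j+1}-f_j)$. Since subsets of realizable datasets are realizable, $f_{j+1}-f_j$ is the probability that draw number $j+1$ is blocked by everything drawn before it.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\Gamma,\Gamma'$ be finite measures on $\MZ$, and let $\lambda\ge0$ and $u,\theta>0$ satisfy $\Gamma'(\MZ)\,u^2/(\lambda+u)\le\theta\le(\log L)/4$. Then every $[0,1]$-valued function $g$ of datasets satisfies
\[
\E_{\Poi(\Gamma+\lambda\Gamma')}[g]\le L\cdot\E_{\Poi(\Gamma+(\lambda+u)\Gamma')}[g]+\exp\Big(-\frac{\log^2L}{8\theta}\Big).
\]
\end{lemma}
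\begin{proof}
We may assume $a:=\Gamma'(\MZ)>0$. Put $v:=u/(\lambda+u)$. Both laws add $G$ draws from $\Gamma'/a$ to a draw from $\Poi(\Gamma)$. The count $G$ is Poisson, with mean $a\lambda$ in the first law and $a(\lambda+u)$ in the second. The likelihood ratio of the first count to the second is $X=e^{au}(1-v)^G$. For $\beta\ge1$ we have $(1-v)^\beta\le e^{-\beta v}\le1-\beta v+\beta^2v^2/2$. So, under the first law,
\[
\log\E[X^\beta]=\beta au+a\lambda\big((1-v)^\beta-1\big)\le\beta a(u-\lambda v)+\frac{\beta^2a\lambda v^2}{2}\le2\beta^2\theta.
\]
The last step uses $\lambda v^2\le u^2/(\lambda+u)=u-\lambda v$. Markov's inequality with $\beta=(\log L)/(4\theta)$ gives $\Pr(X>L)\le\exp(-\log^2L/(8\theta))$ under the first law. The lemma follows by splitting the left-hand side according to whether $X\le L$.
\end{proof}

\begin{lemma}[Random labels are not realizable]\label{lem:random}
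Let $\MH$ have VC dimension at most $d$.
\begin{enumerate}
\item If $w\ge0$ is bounded, $w(x,0)=w(x,1)$ for all $x$, and $\int w\,d\bar P>20d$, then $f(w\bar P)\ge1/2$.
\item Let $\nu$ be the empirical distribution of $n\ge400d$ draws from $\bar P$. With probability at least $1-4\cdot200^{-d}$, every $B\subset\MZ$ with $\nu(B)\ge0.9$ has $f(40d\,\one_B\nu)\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, a draw from $\Poi(w\bar P)$ has at least $10d$ examples with probability at least $4/5$, by Chebyshev's inequality. Its labels are independent fair coins. So its first $10d$ examples are realizable with probability at most $(10e)^d2^{-10d}<0.03$.

For the second statement, let $X$ be the fraction of the $20d$-element sets of positions that are realizable. Then $\E[X]\le(20e)^d2^{-20d}$. Suppose that $\nu(B)\ge0.9$ and $f(40d\,\one_B\nu)<1/2$. A draw from $\Poi(40d\,\one_B\nu)$ includes each position whose example lies in $B$ independently, with probability $1-e^{-40d/n}\ge38d/n$. The number of included positions is binomial with mean at least $34d$. By Chebyshev's inequality, it is below $20d$ with probability at most $1/4$. When it is at least $20d$, a random $20d$-element subset of the included positions is uniform among the $20d$-element sets of positions in $B$. Hence at least a quarter of those sets are realizable, and
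\[
X\ge\frac14\Big(\frac{0.9n-20d}{n}\Big)^{20d}\ge\frac{0.8^{20d}}{4}.
\]
By Markov's inequality, this has probability at most $4(20e/1.6^{20})^d\le4\cdot200^{-d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:freeze}}\label{app:freeze}
For the first statement, fix $u$ and put $\Gamma:=(w_t+u\one_{B_t})\nu$. By Lemma~\ref{lem:russo}, the average of $P(\Bl(Q))$ over $s$ and $Q$ equals $(f(2NP+\Gamma)-f(NP+\Gamma))/N$, which is at most $1/N$.

For the second statement, define
\[
F(w):=\E_{s\sim\Unif[N,2N]}\big[f(sP+w\nu)\big].
\]
Then $F(w)\ge f(w\nu)$, and $F(w_1)=0$ because $P$ is realizable. We will show that $F(w_t)$ stays below $1/2$ and that there are fewer than $4k$ stalls.

\paragraph{The levels.} Put $c_i:=\kappa e^{2i\zeta}=(\sqrt{\lambda_i}+\sqrt\kappa)^2$. Then $c_i\le2(\lambda_i+\kappa)$ and $a_i=\kappa/(kc_i)$. Since $\zeta\le1$, we have $\sqrt{\lambda_{i+1}}-\sqrt{\lambda_i}=\sqrt{c_i}\,(e^\zeta-1)\le2\zeta\sqrt{c_i}$. Hence $\Delta_i\le4\zeta\sqrt{c_i\lambda_{i+1}}$. Using also $\lambda_{i+1}\le e^2c_i$, we get
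\begin{equation}\label{eq:levels}
\Delta_i^2/\lambda_{i+1}\le16\zeta^2c_i,\qquad\Delta_i\le11\zeta c_i.
\end{equation}
Let $G_t$ be the event that iteration $t$ is performed and $\int w_t\,d\nu\le\kappa$. It is determined before iteration $t$. The weights only grow, so $G_{t+1}\subset G_t$. The sets $A_1,\ldots,A_t$ are disjoint, and $w_t=\lambda_{i_{t'}}$ on $A_{t'}$ for each $t'\le t$. Applying this to the last $t$ for which $G_t$ holds gives
\begin{equation}\label{eq:budget}
\sum_t\one_{G_t}\,c_{i_t}\nu(A_t)\le2\sum_t\one_{G_t}(\lambda_{i_t}+\kappa)\,\nu(A_t)\le4\kappa.
\end{equation}

\paragraph{What the witnesses miss.} Define $m_t:=\E_{Q\sim\mu_t}[\nu(B_{t+1}\cap\Hit(Q))]$, where the expectation is over a new draw $Q$ only. We bound $m_t$ as one bounds a missing mass \cite{Goo53}. Condition on the history before iteration $t$, and let $h(z):=\Pr_{Q\sim\mu_t}(z\in\Hit(Q))$. Since $Mh(1-h)^M\le1-(1-h)^M$, the conditional expectations satisfy
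\[
\E[m_t]=\int_{B_t}h(1-h)^M\,d\nu\le\frac1M\int_{B_t}\big(1-(1-h)^M\big)\,d\nu=\frac{\E[\nu(A_t)]}{M}.
\]
With \eqref{eq:levels} and \eqref{eq:budget}, this gives $\E\sum_t\one_{G_t}\Delta_{i_t}m_t\le44\zeta\kappa/M$. By Markov's inequality and the choice of $M$, with probability at least $0.99$,
\begin{equation}\label{eq:miss}
L\sum_t\one_{G_t}\Delta_{i_t}m_t\le1/4.
\end{equation}
By the Chernoff bound, an iteration with $\nu(A_t)\le a_{i_t}$ stalls with probability at most $1/(500k)$. Likewise, an iteration with $\nu(A_t)>3a_{i_t}$ advances with probability at most $1/(500k)$. So with probability at least $0.99$,
\begin{equation}\label{eq:accurate}
\nu(A_t)>a_{i_t}\text{ at every stall},\qquad\nu(A_t)\le3a_{i_t}\text{ at every advance}.
\end{equation}
Assume \eqref{eq:miss} and \eqref{eq:accurate} from now on.

\paragraph{The cost of an advance.} Suppose that iteration $t$ advances, and write $i=i_t$. Put $g(Q):=\nu(B_{t+1}\cap\Hit(Q))$. Since $\Bl(Q)\subset\Hit(Q)$, Lemma~\ref{lem:russo} gives
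\[
F(w_{t+1})-F(w_t)\le\int_0^{\Delta_i}\E_s\,\E_{Q\sim\Poi(sP+(w_t+u\one_{B_{t+1}})\nu)}[g(Q)]\,du.
\]
Recall that $w_t=\lambda_i$ on $A_t$. We apply Lemma~\ref{lem:change} with $\lambda=\lambda_i$,
\[
\Gamma=sP+(w_t+u\one_{B_{t+1}})\one_{\MZ\setminus A_t}\nu,\qquad\Gamma'=\one_{A_t}\nu.
\]
The function $u^2/(\lambda_i+u)$ is increasing in $u$, so \eqref{eq:levels} and \eqref{eq:accurate} give
\[
\nu(A_t)\frac{u^2}{\lambda_i+u}\le3a_i\cdot16\zeta^2c_i=\frac{48\kappa\zeta^2}{k}=\theta,
\]
as the lemma requires. The measure $\Gamma+(\lambda_i+u)\Gamma'$ equals $sP+(w_t+u\one_{B_t})\nu$, which is the one in the definition of $\mu_t$. By \eqref{eq:k}, the additive term in the lemma is at most $1/(5\Lambda)$. Therefore
\begin{equation}\label{eq:advance}
F(w_{t+1})-F(w_t)\le\Delta_i\Big(Lm_t+\frac1{5\Lambda}\Big).
\end{equation}

\paragraph{Conclusion.} The event $G_1$ holds. Suppose that $G_1,\ldots,G_t$ hold. A stall does not change the weights, and the increments $\Delta_i$ of the advances sum to at most $\Lambda$. So \eqref{eq:miss} and \eqref{eq:advance} give $f(w_{t+1}\nu)\le F(w_{t+1})\le1/4+1/5<1/2$. Then \eqref{eq:capacity} gives $\int w_{t+1}\,d\nu\le\kappa$. By induction, $G_t$ holds for every iteration performed, and the final weights satisfy $f(w\nu)<1/2$.

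By \eqref{eq:accurate}, each stall contributes more than $\kappa/k$ to the left-hand side of \eqref{eq:budget}. So there are fewer than $4k$ stalls. The algorithm thus completes $k$ advances within its $5k$ iterations, and the final active examples have weight $\lambda_k=\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
We use the notation of Section~\ref{sec:weak}. Note that $\tau=\Theta(d^{-1-\alpha/4})$, $\rho=d^{-o(1)}$ and $\sigma\le d^{-\alpha/2+o(1)}$.

\subsection{Blocking on the training set}
\begin{lemma}\label{lem:train}
Almost surely, $\sum_{i\le n}\pi(z_i)\le n/N$. With probability at least $0.95$, at least $n/20$ positions $v>n$ have $\pi(z_v)\ge\tau$.
\end{lemma}
\begin{proof}
The empirical distribution of $z_1,\ldots,z_n$ is almost surely realizable. Condition \eqref{eq:capacity} is trivial, because $w\le\Lambda=\kappa$. So Theorem~\ref{thm:freeze} applies, and its first statement gives the first claim. By its second statement, $f(40d\,\one_B\nu)<1/2$ with probability at least $0.98$. By the second part of Lemma~\ref{lem:random}, with probability at least $0.97$, at least $n/10$ positions $v>n$ are frozen.

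Fix $v>n$, and let $h_t:=M\Pr_{Q\sim\mu_t}(Q\text{ blocks }z_v)$, with $h_t:=0$ if iteration $t$ is not performed. This number is determined before iteration $t$, and it bounds the conditional probability that $z_v\in A_t$. If $\pi(z_v)<\tau$, then $\sum_th_t<5kM\tau=10^{-3}$. Hence
\[
\Pr\big(z_v\text{ is frozen and }\pi(z_v)<\tau\big)\le\E\sum_th_t\,\one\{h_1+\cdots+h_t\le10^{-3}\}\le10^{-3}.
\]
By Markov's inequality, there are at most $n/20$ such positions with probability at least $0.98$.
\end{proof}

\subsection{Blocking survives thinning}
In the next two lemmas the training set and the run of \Freeze\ are fixed, and $U$ is $\rho$-random. We write $\kl(a\|b)$ for the relative entropy of $\Ber(a)$ with respect to $\Ber(b)$. We use the standard bounds
\begin{equation}\label{eq:kl}
\frac{(a-b)^2}{2\max\{a,b\}}\le\kl(a\|b)\le\frac{(a-b)^2}{b(1-b)},\qquad\kl(a\|b)\ge a\log\frac ab-a.
\end{equation}

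\begin{lemma}\label{lem:lower}
Suppose that $\pi(z)\ge\tau$. With probability at least $0.7$, there is a set $J\subset V\setminus U$ with $|J|\le D$ and $\phi_{U\cup J}(z)\ge\tau/10$.
\end{lemma}
\begin{proof}
Let $\mathbb P$ be the joint law of $(\omega,U,Q)$, where $U$ is $\rho$-random and $Q$ is drawn from $\mu_U$ with parameter $\omega$. Write $U_i$ and $Q_i$ for the indicators of $i\in U$ and $i\in Q$, and $p_i$ for $p_i(\omega)$. Given $\omega$, the pairs $(Q_i,U_i)$ are independent, and $Q_i\sim\Ber(p_i)$. Given $(\omega,Q)$, the bits $U_i$ are independent. They equal $1$ where $Q_i=1$, and elsewhere they have mean
\[
\rho_i:=\frac{\rho-p_i}{1-p_i}=\rho-\frac{1-\rho}{1-p_i}\,p_i.
\]
Let $\mathbb P_1$ be $\mathbb P$ conditioned on the event that $Q$ blocks $z$. This event has probability $\pi(z)$. It depends only on $Q$, so the law of $U$ given $(\omega,Q)$ is unchanged. Under $\mathbb P_1$, the law of $U$ has density $\phi_U(z)/\pi(z)$ with respect to the $\rho$-random law. Therefore
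\begin{equation}\label{eq:planted}
\mathbb P_1\big(\phi_U(z)<\tau/10\big)\le1/10.
\end{equation}
We will delete a few positions from $U$ so that, under $\mathbb P_1$, the remainder is almost $\rho$-random.

Reveal $\omega$, and then the pairs $(Q_i,U_i)$ in order. Let $\beta_i$ be the conditional probability under $\mathbb P_1$ that $Q_i=1$, given what has been revealed before position $i$. Put $K_i:=\kl(\beta_i\|p_i)$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_i\E_1[K_i]\le\mathrm{KL}(\mathbb P_1\|\mathbb P)=\log\frac1{\pi(z)}\le\log\frac1\tau.
\end{equation}
Call $i$ \emph{heavy} if $\beta_i>\sqrt p$, and \emph{light} otherwise. For heavy $i$, \eqref{eq:kl} gives $K_i\ge\frac14\beta_i\log(1/p)\ge\beta_i$. Let $J_0$ be the set of heavy positions in $Q$. Then
\[
\E_1|J_0|=\E_1\sum_{i\text{ heavy}}\beta_i\le\frac{4\log(1/\tau)}{\log(1/p)}\le\frac{11}{\alpha},
\qquad\text{so}\qquad\mathbb P_1(|J_0|>D)\le\frac1{10}.
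\]
Define $U'$ by setting $U'_i:=U_i$ for $i\notin J_0$, and letting $U_i'$ be a fresh draw from $\Ber(\rho_i)$ for $i\in J_0$. Then $U=U'\cup J_0$.

Write the conditional mean of $U'_i$ as $\rho+e_i$, where we condition on $\omega$ and on all of $Q_{j},U_{j},U'_{j}$ for $j<i$. If $i$ is light, this mean is $\beta_i+(1-\beta_i)\rho_i$, so $e_i=\frac{1-\rho}{1-p_i}(\beta_i-p_i)$. Since $p_i\le\rho$, \eqref{eq:kl} gives $e_i^2\le(\beta_i-p_i)^2\le2\sqrt p\,K_i$. If $i$ is heavy, the mean is $\rho_i$, so $e_i^2\le p^2\le\sqrt p\,\beta_i\le\sqrt p\,K_i$. By the chain rule and convexity, the relative entropy of the law of $U'$ with respect to the $\rho$-random law is at most
\[
\sum_i\E_1\big[\kl(\rho+e_i\|\rho)\big]\le\frac2\rho\sum_i\E_1[e_i^2]\le\frac{4\sqrt p}{\rho}\log\frac1\tau=o(1),
\]
where we used \eqref{eq:kl} and \eqref{eq:chain}. By Pinsker's inequality, the two laws are within $1/10$ in total variation. By \eqref{eq:planted} and the bound on $|J_0|$, the set $U'$ has the property in the lemma, with $J=J_0\setminus U'$, with probability at least $0.8$. So a $\rho$-random set has it with probability at least $0.7$.
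\end{proof}

\begin{lemma}\label{lem:upper}
Let $c>0$ be a constant. For every example $z$,
\[
\Pr_U\big(\phi_{U\cup J}(z)\ge c\tau\text{ for some }J\subset V\text{ with }|J|\le2D\big)\le O(\rho^{-2D})\cdot\frac{\pi(z)}{\tau}.
\]
\end{lemma}
\begin{proof}
Put $\tau_0:=4^{-2D}c\tau$ and $b:=\lceil3/\alpha\rceil$. Call a position $i\in W$ \emph{essential} for a set $W\subset V$ if $\phi_{W\setminus\{i\}}(z)<\phi_W(z)/4$.

We claim that a set $W$ with $\phi_W(z)\ge\tau_0$ has fewer than $2b$ essential positions. Suppose that it has $2b$ of them, and draw $Q\sim\mu_W$. The probability that $i\notin Q$ and $Q$ blocks $z$ is at most $\phi_{W\setminus\{i\}}(z)$. So, given that $Q$ blocks $z$, each essential position is absent with probability below $1/4$. By Markov's inequality, at least $b$ of the $2b$ positions are then present with conditional probability at least $1/2$. Without the conditioning, this event has probability at most $\binom{2b}{b}\sigma^b\le d^{-3/2+o(1)}$. It follows that $\tau_0/2\le d^{-3/2+o(1)}$. This contradicts $\tau=\Omega(d^{-5/4})$, and the claim follows.

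Now let $U$ belong to the event in the lemma, and take $J$ disjoint from $U$. While some element of $J$ is not essential for $U\cup J$, delete it from $J$. Each deletion loses at most a factor $4$. We end with a set $W=U\cup J$ such that $\phi_W(z)\ge\tau_0$, $|W\setminus U|\le2D$, and every element of $W\setminus U$ is essential for $W$. By the claim, each $W$ arises from at most $4^b$ sets $U$. Under the $\rho$-random law, $U$ is at most $\rho^{-2D}$ times as likely as $W$. So the event has probability at most $4^b\rho^{-2D}\Pr_W(\phi_W(z)\ge\tau_0)$, where $W$ is $\rho$-random. By Markov's inequality, this is at most $4^b\rho^{-2D}\pi(z)/\tau_0$.
\end{proof}

\subsection{The statistic generalizes}
For the function $\Phi$ built by the algorithm, let $\Psi(a,b)$ be the expectation of $\Phi(Z)$ over a fresh sequence $Z\sim P^a\times\bar P^b$, with $\Phi$ held fixed.

\begin{lemma}\label{lem:gen}
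With probability $1-O(n^{-2})$, the following holds. If the algorithm reaches line~\ref{line:fresh}, then with $m:=|U\cup Y|$, both
\[
|\Phi(z_1,\ldots,z_{2n})-\Psi(n,n)|\qquad\text{and}\qquad|\Phi(z_1,\ldots,z_n)-\Psi(n,0)|
\]
are at most $m+\sqrt{5n(m+k)\log n}$.
\end{lemma}
\begin{proof}
Fix the seed $R$. A \emph{code} consists of sets $U,Y\subset V$, a sequence of at most $5k$ advances and stalls, and a freezing time (possibly ``never'') for each position in $U\cup Y$. There are at most $(6n(5k+1))^m\,2^{5k+1}\le n^{3(m+k)}$ codes with $|U\cup Y|=m$. A code and the examples at its $m$ positions determine the conflicts \eqref{eq:conflict}, and so they determine $\Phi$.

Fix a code in advance, and condition on the examples at its positions. This fixes $\Phi$. Replace those $m$ examples in the training sequence by fresh draws from the same distributions. By \eqref{eq:lipschitz}, this changes the value of $\Phi$ by at most $m$. The new sequence has law $P^n\times\bar P^n$. By McDiarmid's inequality, its value of $\Phi$ is within $t$ of $\Psi(n,n)$ except with probability $2e^{-t^2/n}$. The same bound holds for its first half and $\Psi(n,0)$. Take $t=\sqrt{5n(m+k)\log n}$. A union bound over all codes gives a failure probability of at most $\sum_{m\ge0}4n^{-2(m+k)}=O(n^{-2})$.
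\end{proof}

\subsection{The margin}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\Freeze\ takes at most $10k$ rounds. One more round finds the freezing times of all training examples, one finds the heads, and one finds all conflicts in $Z+(x,0)$ and $Z+(x,1)$. There are $n^{O(D)}$ queries, each of size $O(n)$ once repetitions are removed. The two linear programs have size $n^{O(D)}$. This proves the resource bounds.

\paragraph{The good event.} Let $\ME$ be the event that the conclusion of Lemma~\ref{lem:gen} holds together with the following statements:
\begin{enumerate}
\item[(a)] $|U|\le4\rho n$.
\item[(b)] $|\hat\phi_{U\cup I}(z_i,J)-\phi_{U\cup I}(z_i,J)|\le\tau'/2$ for all $i\in V$ and all $I,J\subset V$ of size at most $D$.
\item[(c)] At most $nd^{-\alpha/8}$ positions $i\le n$ have $\phi_{U\cup J}(z_i)\ge4^{-D}\tau'/2$ for some $J\subset V$ with $|J|\le2D$.
\end{enumerate}
Statements (a) and (b) fail with probability $\exp(-d^{\Omega(1)})$, by the Chernoff and Hoeffding bounds and a union bound. By Lemmas~\ref{lem:train} and~\ref{lem:upper}, the expected number of positions in (c) is $O(\rho^{-2D})\,n/(N\tau)=nd^{-\alpha/4+o(1)}$. Hence $\Pr(\ME)\ge1-d^{-\Omega(1)}$.

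Suppose that at least $n/20$ positions $v>n$ have $\pi(z_v)\ge\tau$. By Lemma~\ref{lem:lower} and Markov's inequality, with probability at least $1/2$ the conclusion of that lemma holds for at least $40\%$ of them. Under (b), all such positions are heads. By Lemma~\ref{lem:train}, with probability at least $0.4$ the event $\ME$ holds and there are at least $n/50$ heads. We assume both in the next four paragraphs.

\paragraph{The loop ends at line~\ref{line:break}.} Consider an iteration that does not break, and a head $v$ that is outside $Y$ afterwards. By maximality, the set $(\{v\}\cup J_v)\setminus Y$ lost an element in that iteration. It starts with at most $D+1$ elements and still contains $v$. So if none of the $D+1$ iterations breaks, every head ends up in $Y$. This is impossible, because $|Y|\le(D+1)\sum_j\gamma_jn=O(n/\log d)$. The loop therefore breaks with some $\gamma=\gamma_j\in[\gamma_1,1/\log d]$. At that time $|Y|\le(D+1)\sum_{j'<j}\gamma_{j'}n=O(\gamma^4n)$. By (a), $|U|+k=o(\gamma^4n)$. So the error bound in Lemma~\ref{lem:gen} is $O(\gamma^2n\sqrt{\log n})=o(\gamma n)$.

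\paragraph{Random labels create many conflicts.} Let $v$ be a head in the final family, and put $I:=J_v\cap Y$. We use (b), and split according to the set $J$ of positions of $J_v\setminus Y$ that are included in the witness:
\[
\frac\tau{40}\le\phi_{U\cup J_v}(z_v)\le\sum_{J\subset J_v\setminus Y}\sigma^{|J|}\phi_{U\cup I}(z_v,J).
\]
Some term is at least $2^{-D}\tau/40\ge2\tau'$. For that $J$ we have $v\notin J$, since a dataset cannot block one of its own members. By (b), $z_v$ and $J$ form a conflict. The resulting edges $\{v\}\cup J$ are pairwise disjoint, so $\Phi(z_1,\ldots,z_{2n})\ge\gamma n$. Hence $\Psi(n,n)\ge(1-o(1))\gamma n$.

Now take a sequence from $P^n\times\bar P^n$, and keep a uniformly random half of each of its two blocks. Each edge survives with probability at least $3^{-D-1}$. Restricting an optimal fractional matching to the surviving edges shows that
\begin{equation}\label{eq:many}
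\Psi(n/2,n/2)\ge3^{-D-1}\Psi(n,n)\ge3^{-D-1}(1-o(1))\gamma n.
\end{equation}

\paragraph{True labels create few conflicts.} Suppose that $i\le n$ and $J\subset[n]$, and that $z_i$ and $J$ form a conflict by way of $I\subset Y$. For each $\omega$, a draw from $\mu_{U\cup I\cup J}$ contains $J$ with probability at least $(\sigma/4)^{|J|}$. Given this event and $\omega$, it is distributed as the union of $J$ and a draw from $\mu_{U\cup I}$ with the same $\omega$. By (b),
\[
\phi_{U\cup I\cup J}(z_i)\ge(\sigma/4)^{|J|}\phi_{U\cup I}(z_i,J)\ge4^{-D}\tau'/2.
\]
So the positions counted in (c) meet every edge of the hypergraph of $(z_1,\ldots,z_n)$. It follows that $\Phi(z_1,\ldots,z_n)\le nd^{-\alpha/8}$, and therefore
\begin{equation}\label{eq:few}
\Psi(n,0)=o(\gamma n).
\end{equation}

\paragraph{The hybrid argument.} By \eqref{eq:lipschitz}, the last line of the algorithm uses a valid probability. On a test example $(x,y)$, the output is correct with probability $\frac12+\frac12[\Phi(Z+(x,1-y))-\Phi(Z+(x,y))]$. For $(x,y)\sim P$, a fair choice between $(x,y)$ and $(x,1-y)$ has law $\bar P$. So for each $j$,
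\[
\tfrac12\,\E\big[\Phi(Z+(x,1-y))-\Phi(Z+(x,y))\big]=\Psi(n-j,j)-\Psi(n-j+1,j-1).
\]
Average over $j\in[n/2]$. By \eqref{eq:many} and \eqref{eq:few}, the probability of a correct output exceeds $1/2$ by
\[
\frac2n\big(\Psi(n/2,n/2)-\Psi(n,0)\big)\ge3^{-D-1}\gamma_1.
\]

\paragraph{Conclusion.} The case just analyzed has probability at least $0.4$. If the algorithm stops at line~\ref{line:coin}, it is correct with probability exactly $1/2$. All remaining outcomes lie outside $\ME$. The margin is therefore at least $0.4\cdot3^{-D-1}\gamma_1-d^{-\Omega(1)}\ge3^{-D-2}\gamma_1=(\log d)^{-O(1)}$.
\end{proof}

\section{Boosting}\label{app:boost}
We use the standard exponential-weights argument \cite{FS97}, with a fixed step size.

\begin{lemma}\label{lem:boost}
Suppose a weak learner for $\MH$ has margin $\eta\le1/2$, sample complexity $m$ and round complexity $r$. Given a realizable dataset $S$ and $T\in\BN$, one can form a majority vote $H$ of $T$ of its hypotheses with $\E[\eerr_S(H)]\le e^{-\eta^2T}$. Once the random bits are fixed, $H$ is determined by a sequence of $Tm$ examples from $S$. Computing $H$ on a set $X$ of points takes $rT$ rounds and $T(|S|+|X|)$ runs of the weak learner.
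\end{lemma}
\begin{proof}
Write $S=((x_i,y_i))_i$. Let $\chi_t(i)$ be $1$ if the $t$th hypothesis is correct on $(x_i,y_i)$, and $-1$ otherwise. Train the $t$th hypothesis, with fresh random bits, on $m$ draws from the distribution on $S$ proportional to $\exp(-\eta\sum_{t'<t}\chi_{t'}(i))$. This distribution is realizable. Evaluate the hypothesis on all points of $S$ and $X$ in parallel, which takes $r$ rounds.

Let $W_t$ be the average over $i$ of $\exp(-\eta\sum_{t'\le t}\chi_{t'}(i))$. For $\chi=\pm1$ we have $e^{-\eta\chi}=\cosh\eta-\chi\sinh\eta$. So the conditional expectation of $W_t/W_{t-1}$ is at most $\cosh\eta-2\eta\sinh\eta\le1-\eta^2$. Finally, $W_0=1$ and $\eerr_S(H)\le W_T$.
\end{proof}

\section{Proofs of the upper bounds in Theorems~\ref{thm:rounds} and~\ref{thm:both}}\label{app:main}
\begin{proof}[Proof of the first part of Theorem~\ref{thm:rounds}]
Put $L:=q^{1/C}\ge d/\ep\ge100$. Run \Freeze\ in paired mode with $\nu=\bar P$, $\kappa=20d$ and $\Lambda=40d/\ep$. Then $\ell=\Theta(\log(1/\ep))$ and $\log(5\Lambda)\le3\log L$. So \eqref{eq:k} holds whenever $k\ge\ell$ and $\theta\le(\log L)/24$. The least such $k$ is $O(r^\star+\log(1/\ep))$. Set $N:=1000kM/\ep$. In paired mode the weights do not depend on the label, so the first part of Lemma~\ref{lem:random} gives \eqref{eq:capacity}.

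The learner outputs $H(x)=1$ if some witness blocks $(x,0)$, and $H(x)=0$ otherwise. This takes one more round. Suppose that $(x,y)$ is frozen and that no witness blocks it. Then some witness blocks $(x,1-y)$, and so $H(x)=y$. Hence, with $B$ the final active set,
\[
\err_P(H)\le P(B)+\sum_{t,j}P(\Bl(Q_{t,j})).
\]
By Theorem~\ref{thm:freeze} and \eqref{eq:capacity}, with probability at least $0.98$ we have $P(B)=\bar P(B)\le\kappa/\Lambda=\ep/2$. The sum has expectation at most $5kM/N=\ep/200$, so it is at most $\ep/2$ with probability at least $0.99$.

The numbers $k$, $M$, $N$, $\Lambda$ and $1/a_i$ are all $L^{O(1)}$, so the expected number of examples drawn is at most $L^{O(1)}$. Abort if $100$ times this bound is exceeded, which has probability at most $0.01$. The sample and oracle complexity are then $L^{O(1)}$ in the worst case, with an absolute constant in the exponent. They are at most $q$ if $C$ is large enough.
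\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Apply Lemma~\ref{lem:boost} to the weak learner of Theorem~\ref{thm:weak}, with $T=\lceil\eta^{-2}\log(400/\ep)\rceil$ and a sample $S\sim P^{n'}$. By Markov's inequality, $\eerr_S(H)\le\ep/16$ with probability at least $0.96$. For fixed random bits, the procedure is a compression scheme of size $Tm$. By Lemma~\ref{lem:compression}, some $n'=O(Tm\log(Tm/\ep)/\ep)$ gives $\err_P(H)\le\ep/4$ with probability at least $0.9$. We reduce the failure probability to $\delta$ by repetition and validation, as described after Theorem~\ref{thm:rounds}. The stated bounds follow from $m=O(d^{1+\alpha})$ and $\eta=(\log d)^{-O(1)}$.
\end{proof}

\section{Multiclass classification and regression}\label{app:ext}
\begin{proof}[Proof of Theorem~\ref{thm:ext}]
In each setting we turn a sample of size $n$ into a realizable binary dataset of some size $n'$, for a partial class introduced in \cite{DG24}. We then apply Lemma~\ref{lem:boost} and Theorem~\ref{thm:weak} with $T=\lceil\eta^{-2}\log(2n'/\delta)\rceil$. With probability at least $1-\delta/2$, the majority vote $G$ makes no mistake on the binary dataset.

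\paragraph{Multiclass classification.} The \emph{menu class} has points $(x,a,b)$ with $a\ne b$ in $[K]$. A concept $h$ gives such a point the label $0$ if $h(x)=a$, the label $1$ if $h(x)=b$, and $*$ otherwise. Its VC dimension is $O(d\log K)$ \cite[Appendix F]{DG24}. A consistency query to it is a consistency query to $\MH$ of the same size. Replace each example $(x,y)$ by the examples $((x,y,a),0)$ and $((x,a,y),1)$ for all $a\ne y$. The result is almost surely realizable. Let $H(x)$ be the first label $y$ with $G(x,y,a)=0$ for all $a\ne y$, or the label $1$ if there is none. If $G$ makes no training mistake, then neither does $H$.

\paragraph{Regression.} The \emph{threshold class} has points $(x,a)$ with $a\in\{0,\gamma,2\gamma,\ldots\}\cap[0,1]$. A concept $h$ gives such a point the label $1$ if $h(x)\ge a+\gamma$, the label $0$ if $h(x)\le a-\gamma$, and $*$ otherwise. A set shattered by this class is fat-shattered by $\MH$ at scale $\gamma$, so its VC dimension is at most $d$. A consistency query to it is a range query to $\MH$. Replace each example $(x,y)$ by the examples $((x,a),\one\{y>a\})$ for all $a$ with $|y-a|\ge2\gamma$. Almost surely some $h\in\MH$ is within $\gamma$ of all $n$ labels, so the result is realizable. Let $H(x):=\min\{1,\gamma\sum_aG(x,a)\}$. If $G$ makes no training mistake, then $|H(x)-y|\le3\gamma$ on every training example.

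\paragraph{Generalization.} Each binary example is described by an original example and $O(\log K)$ or $O(\log(1/\gamma))$ bits. So for fixed random bits, $H$ is the output of a compression scheme of size $\tilde O(d^{1+\alpha})$. Lemma~\ref{lem:compression} gives the error bounds, and Lemma~\ref{lem:boost} gives the round and oracle complexity.
\end{proof}

\section{Lower bound}\label{app:lb}
\begin{proof}[Proof of the second part of Theorem~\ref{thm:rounds}]
Let the learner have sample complexity $n$ and round complexity $r$. We may assume that it respects its bounds on rounds and queries whatever answers it receives, by halting it otherwise. Put
\[
\ell:=\log\frac1{10\ep}\ge\frac12\log\frac1\ep,\qquad\zeta:=\min\{1,\ell/r\},\qquad b:=\Big\lceil\frac{72\log q}{\zeta^2}\Big\rceil.
\]
We show that $2rb>d$. If $\zeta=1$, this gives $r=\Omega(d/\log q)$. Otherwise it gives $r^3=\Omega(d\ell^2/\log q)$. Suppose for a contradiction that $2rb\le d$.

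\paragraph{The class.} Let $m$ be a large integer. Partition $[m]$ into parts $A_1,\ldots,A_{2r}$ by placing each point independently in $A_j$ with probability proportional to $e^{-\zeta j}$. Let $h^\star$ be uniformly random on $[m]$ and $0$ elsewhere. Let $\MH$ consist of the functions that vanish outside $[m]$ and differ from $h^\star$ on at most $b$ points of each part. A shattered set lies in $[m]$ and has at most $b$ points in each part, so the VC dimension is at most $2rb\le d$. Let $P$ be uniform on $\{(x,h^\star(x)):x\in[m]\}$.

A query is unrealizable if it gives some point both labels, or gives the label $1$ to a point outside $[m]$. For any other query, let $F\subset[m]$ be the set of points where it disagrees with $h^\star$. It is realizable exactly when $|F\cap A_j|\le b$ for all $j$. Let $\MO_t$ be the oracle that rejects queries of the first kind and checks this inequality only for $j\le t$. In the \emph{ideal execution}, batch $t$ is answered by $\MO_t$. Let $H$ and $\tilde H$ be the predictors computed by the real and the ideal executions, with the same sample and random bits.

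\paragraph{The two executions agree.} Fix a test point. Condition on the sample, the random bits, $h^\star$, and $A_1,\ldots,A_{t-1}$. This determines batch $t$ of the ideal execution, while the remaining points are still placed independently. For a query in this batch and $j\ge t$, the count $Y_j:=|F\cap A_j|$ is binomial with mean $\lambda e^{-\zeta(j-t)}$, for some $\lambda\ge0$. The oracle $\MO_t$ answers wrongly only if $Y_t\le b$ and $Y_j>b$ for some $j>t$.

If $\lambda\ge be^{\zeta/2}\ge b(1+\zeta/2)$, the Chernoff bound gives
\[
\Pr(Y_t\le b)\le\exp\big(-(\lambda-b)^2/(2\lambda)\big)\le e^{-b\zeta^2/12}.
\]
Otherwise every $j>t$ has $\E[Y_j]\le be^{-\zeta/2}\le b(1-\zeta/3)$, and so
\[
\Pr(Y_j>b)\le\exp\big(-(b-\E[Y_j])^2/(2b)\big)\le e^{-b\zeta^2/18}.
\]
In either case the answer is wrong with probability at most $2rq^{-4}$. There are at most $q$ nonempty queries, and $2r\le d\le\ep q$. So the two executions differ with probability at most $\ep q^{-2}\le10^{-4}\ep$. By Markov's inequality, $H$ and $\tilde H$ differ on at most $\ep m$ points of $[m]$, except with probability $10^{-4}$.

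\paragraph{The ideal execution fails.} The predictor $\tilde H$ is determined by the sample, the random bits, the parts $A_1,\ldots,A_r$, and the values of $h^\star$ on these parts. Given all of this, the values of $h^\star$ on the unsampled points of $A_{r+1}\cup\cdots\cup A_{2r}$ are independent fair coins. Each point lies in this union with probability $e^{-\zeta r}/(1+e^{-\zeta r})\ge e^{-\ell}/2=5\ep$. Let $m\to\infty$ with $n$ fixed. By the law of large numbers, $\tilde H$ errs on more than $2\ep m$ points with probability tending to $1$.

So for large $m$ we have $\err_P(H)>\ep$ with probability at least $0.99$. By averaging, the same is true for some fixed partition and some fixed $h^\star$. This contradicts the assumption that the algorithm $(\ep,9/10)$-learns $\MH$.
\end{proof}

\end{document}
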